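# Limits of Multiscale Consistency for Near-Optimal Wasserstein–Fisher–Rao Reconstruction on Discrete Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete Wasserstein–Fisher–Rao (WFR) model of Ying, Wang, Zhou and Zhang reconstructs population dynamics on a finite set of cell types. We ask how consistent *any* reconstruction method can be under a state aggregation that distorts the costs by $\varepsilon$, if its action may exceed the minimum by $\lambda$. We assume unit endpoint masses, costs bounded away from the WFR cutoff, and small $\lambda$. Over state spaces of all sizes, the best worst-case $\ell^1$ error of the measure flow has order $\min\{1,\sqrt{\varepsilon/\lambda}\}$. Hence no near-optimal method is Lipschitz uniformly in the number of states. With at most $M$ states and $M$ large, the best Lipschitz constant has order $\sqrt{\log M}/\lambda$, up to a factor $\sqrt{\log\log M}$. For the transition fluxes, the best error has order $\min\{1,(\varepsilon/\lambda)\log M\}$. One convex program attains the upper bounds. The lower bounds hold already for squared Euclidean costs in unrestricted dimension.

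## 1. Introduction

Unbalanced optimal transport is widely used to infer transitions and growth from snapshots of a cell population [4]. The WFR distance [2,3] is a natural model because it charges for both effects in one action. When cells are grouped into types, the inferred dynamics also depends on the annotation. A useful method should give similar answers at a fine and at a coarse resolution.

Ying, Wang, Zhou and Zhang [1] introduced a dynamic WFR problem on finite spaces and studied this requirement. They measure an aggregation by its geometric distortion $\varepsilon$, the largest difference between a fine cost and the corresponding coarse cost. They prove exact consistency for $\varepsilon=0$. For the action and the total mass, they prove an error bound that is linear in $\varepsilon$ and independent of the number of states. For the measure flow, they prove convergence without a rate, provided the coarse optimal flow is unique [1, Theorem 4.1, Propositions 4.2 and 4.3].

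In practice one can accept a slightly larger action in exchange for stability. An unstable exact minimizer therefore does not show that the problem itself is unstable. We ask whether any near-optimal method can extend the linear bound of [1] to the measure flow and to the transitions.

Most quantitative stability results concern one prescribed solution. Examples include exact potentials under changes of the marginals [5,6] and entropic plans under changes of the marginals or the cost [7]. Entropic and quadratic regularization have also been used to design matching algorithms that are Lipschitz for $\ell^1$ perturbations of the weights [8,9]. The closest lower bound for arbitrary methods that we know is due to Epasto, Mahdian, Mirrokni and Zampetakis [10]. They show that a $\lambda$-approximate soft-max on $M$ options has $(\ell^\infty,\ell^1)$ Lipschitz constant at least of order $(\log M)/\lambda$. That result concerns the whole optimization variable, whose analogue here is the semi-coupling. The measure flow records only sums over its rows and columns, and it turns out to obey a different law.

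We make three contributions under the assumptions stated in the abstract. First, we prove that every method with excess action $\lambda$ has worst-case flow error at least of order $\min\{1,\sqrt{\varepsilon/\lambda}\}$, and we give a version for at most $M$ states. Second, we construct a convex program that attains this order. Its Lipschitz constant on $M$ states is $O(\sqrt{\log M}/\lambda)$, whereas its entropy term alone gives $(\log M)/\lambda$. Third, we adapt the soft-max lower bound to transition fluxes and show that the same program is optimal for them. The flow can thus be stabilized uniformly in the number of states, while the transitions cannot.

The first lower bound was suggested by the classical obstructions to Lipschitz maps from $\ell^\infty$ onto Hilbert space [11,12]. Its proof uses a standard influence estimate on the Boolean cube (see [13] for background). It also uses translations of a high-dimensional grid, as in the induced matching construction of Fischer et al. [14].

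Section 2 sets up the problem and states the main theorem. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes. Three technical proofs are deferred to Appendix A.

## 2. Near-optimal discrete WFR reconstruction

We choose units in which the growth parameter of [1] satisfies $2\delta=1$. For general $\delta$, costs and actions should be divided by $4\delta^2$. Fix $\Theta\in(0,\pi/2)$. The letters $c$ and $K$ denote positive constants that depend only on $\Theta$ and may change from line to line.

### 2.1. Dynamic and static discrete WFR

An *instance* consists of a finite set $\mathcal X$, probability vectors $\rho,\eta$ on $\mathcal X$, and a symmetric cost $C$ with zero diagonal and entries in $[0,\Theta^2]$. Write $\theta_{ij}=\sqrt{C_{ij}}$.

An *admissible family* assigns to each pair $(i,j)$ a mass $m_{ij}(t)\ge0$ and a progress variable $k_{ij}(t)\in[0,1]$. We require that $\sqrt{m_{ij}}\in H^1(0,1)$, that $k_{ij}$ is locally absolutely continuous on $\{m_{ij}>0\}$, and that $m_{ij}\dot k_{ij}$ is integrable. With $a_{ij}=m_{ij}(0)$ and $b_{ij}=m_{ij}(1)$, the endpoint conditions are
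$$
k_{ij}(0)=0,\qquad k_{ij}(1)=1,\qquad \sum_ja_{ij}=\rho_i,\qquad\sum_ib_{ij}=\eta_j .
$$
The pair $(a,b)$ is called a semi-coupling. In terms of $z_{ij}=\sqrt{m_{ij}}\,e^{\mathrm i\theta_{ij}k_{ij}}$, the action is
$$
\mathcal A=\sum_{i,j}\int_0^1\Big(m_{ij}C_{ij}\dot k_{ij}^2+\frac{\dot m_{ij}^2}{4m_{ij}}\Big)dt=\sum_{i,j}\int_0^1|\dot z_{ij}|^2dt ,
$$
where the integrand is zero on $\{m_{ij}=0\}$. The *measure flow* and the *transition flux* are
$$
\mu_t=\sum_{i,j}m_{ij}(t)\big[(1-k_{ij}(t))\delta_i+k_{ij}(t)\delta_j\big],\qquad W_{ij}=\int_0^1m_{ij}\dot k_{ij}\,dt .
$$
For $i\ne j$, the flux $W_{ij}$ is the total mass sent from $i$ to $j$ by the Markovian reconstruction of [1, Section 3].

For a given semi-coupling, the action is minimized by the *travelling Diracs*, for which each $z_{ij}$ is affine in $t$. When $\theta_{ij}=0$, we define $k_{ij}$ by continuity in the angle. Travelling Diracs have flux $\sqrt{a_{ij}b_{ij}}\,\sin\theta_{ij}/\theta_{ij}$ and action
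$$
\mathcal J_C(a,b)=\sum_{i,j}\big(a_{ij}+b_{ij}-2\sqrt{a_{ij}b_{ij}}\cos\theta_{ij}\big).
$$
Thus $\mathrm{WFR}^2(\rho,\eta)=\min\mathcal A=\min\mathcal J_C$ [1, Section 2].

### 2.2. Reconstruction rules and aggregation errors

**Definition 2.1 (Near-optimal rule).** Let $M\le\infty$. A *$\lambda$-optimal rule* assigns to each instance with at most $M$ states an admissible family with $\mathcal A\le\mathrm{WFR}^2(\rho,\eta)+\lambda$.

A rule need not be continuous, computable or invariant under relabelling. It need not use travelling Diracs.

An *aggregation* is a surjection $P$ from the states of a fine instance to those of a coarse instance, with $\bar\rho=P_\#\rho$ and $\bar\eta=P_\#\eta$. Bars denote coarse quantities. Its *distortion* is $\max_{i,j}|C_{ij}-\bar C_{P(i)P(j)}|$.

**Definition 2.2 (Best achievable consistency).** The flow error and the flux error of a rule on an aggregation are
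$$
\sup_{t\in[0,1]}\|P_\#\mu_t-\bar\mu_t\|_1
\qquad\text{and}\qquad
\sum_{A\ne B}\Big|\sum_{P(i)=A,\,P(j)=B}W_{ij}-\bar W_{AB}\Big| .
$$
Take the supremum of each error over aggregations of distortion at most $\varepsilon$ between instances with at most $M$ states. Then take the infimum over $\lambda$-optimal rules. The results are denoted by $E_{\rm flow}(\varepsilon,\lambda,M)$ and $E_{\rm flux}(\varepsilon,\lambda,M)$.

**Theorem 2.3 (Trade-off between optimality and consistency).** There are $\lambda_0>0$ and $M_0$, depending only on $\Theta$, with the following property. Let $0<\lambda\le\lambda_0$, $\varepsilon>0$ and $M_0\le M\le\infty$, and put $r=\varepsilon/\lambda$. Then
$$
c\min\Big\{1,\ \sqrt r,\ r\sqrt{\tfrac{\log M}{\log\log M}}\Big\}\le E_{\rm flow}\le K\min\big\{1,\ \sqrt r,\ r\sqrt{\log M}\big\},\tag{2.1}
$$
$$
c\min\{1,\ r\log M\}\le E_{\rm flux}\le K\min\{1,\ r\log M\}.\tag{2.2}
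$$
For $M=\infty$, the terms containing $M$ are omitted. One rule, depending on $\lambda$ and $M$ but not on $\varepsilon$, attains both upper bounds. The lower bounds use only squared Euclidean costs.

An exact solver is $\lambda$-optimal for every $\lambda$, so its worst-case errors do not tend to zero with $\varepsilon$. For $M=\infty$, the theorem says that a small flow error $e$ requires a tolerance of order $\varepsilon/e^2$, within the range $\lambda\le\lambda_0$. No tolerance in that range makes the flux error small.

**Remark 2.4 (Unequal masses).** The upper bounds extend to total masses $R,S>0$ by replacing the semi-coupling $(a,b)$ with $(Ra,Sb)$. The excess action and the flux are multiplied by $\sqrt{RS}$. The flow becomes $g(t)^2\mu_{t\sqrt S/g(t)}$, where $g(t)=(1-t)\sqrt R+t\sqrt S$.

## 3. A stable reconstruction rule

We penalize the measure flow quadratically and the semi-coupling entropically. The stability of the flow will be governed by the geometric mean of the two penalty weights.

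### 3.1. The regularized objective

Put $\Lambda=\cos^{-4}\Theta$ and $V=\{(a,b)\in\mathbb R_{\ge0}^2:\Lambda^{-1}a\le b\le\Lambda a\}$. Let $\mathcal K$ be the set of semi-couplings $u=(a,b)$ with every entry $u_{ij}=(a_{ij},b_{ij})$ in $V$. This set is compact and convex. In this section $i$ ranges over the support of $\rho$, $j$ ranges over the support of $\eta$, and $|\cdot|$ is the $\ell^1$ norm.

**Lemma 3.1 (Bounded mass ratios).** The set $\mathcal K$ contains an optimal semi-coupling.

*Proof.* See Appendix A.1. ∎

Let $\mathcal H=H^1(0,1)$. For $v\in V$ and a scalar cost $C\in[0,\Theta^2]$, let $U^0(v,C)$ and $U^1(v,C)$ be the functions $m(1-k)$ and $mk$ of the corresponding travelling Dirac.

**Lemma 3.2 (Regularity of travelling Diracs).** Let $G(v,C)$ be one of the $\mathcal H$-valued maps $U^0,U^1$, or one of the scalars $\sqrt{ab}\cos\sqrt C$ and $\sqrt{ab}\,\sin\sqrt C/\sqrt C$. Then $G$ is positively one-homogeneous in $v$. For some $K_0=K_0(\Theta)$,
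$$
\begin{aligned}
\|G(v,C)-G(v',C)\|&\le K_0|v-v'|,\\
\|G(v,C)-G(v',C)-G(v,C')+G(v',C')\|&\le K_0|v-v'|\,|C-C'|.
\end{aligned}\tag{3.1}
$$
Put $K_1=(1+\Lambda)K_0$. There is $\alpha_0(\Theta)>0$ such that, for $0\le\alpha\le\alpha_0$ and $f^0,f^1\in\mathcal H$ of norm at most $K_1$, the function
$$
v\mapsto a+b-2\sqrt{ab}\cos\sqrt C+2\alpha\langle f^0,U^0(v,C)\rangle+2\alpha\langle f^1,U^1(v,C)\rangle\tag{3.2}
$$
is convex on $V$, and hence subadditive.

*Proof.* See Appendix A.2. ∎

For $u\in\mathcal K$, define $F_C(u)=(F^0,F^1)$ in the Hilbert space $L^2(\rho;\mathcal H)\oplus L^2(\eta;\mathcal H)$ by
$$
F^0_i=\frac1{\rho_i}\sum_jU^0(u_{ij},C_{ij}),\qquad F^1_j=\frac1{\eta_j}\sum_iU^1(u_{ij},C_{ij}).
$$
By (3.1) with $v'=0$, every component has norm at most $K_1$, and $\|F_C(u)-F_{C'}(u)\|\le K\|C-C'\|_\infty$. The flow of $u$ is $\mu_t(i)=\rho_iF_i^0(t)+\eta_iF^1_i(t)$. Since $\mathcal H$ embeds in $C[0,1]$, the flows of $(u,C)$ and $(u',C')$ satisfy
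$$
\sup_t\|\mu_t-\mu_t'\|_1\le K\|F_C(u)-F_{C'}(u')\|.\tag{3.3}
$$

Let $\mathrm{Ent}(u)=\mathrm{KL}(a\,|\,\rho\otimes\eta)+\mathrm{KL}(b\,|\,\rho\otimes\eta)$. On $\mathcal K$ we have $a_{ij}\le\Lambda\eta_j$, so the first term is at most $\sum_i\rho_i\log(\Lambda/\rho_i)$. The second term is bounded in the same way. Hence $0\le\mathrm{Ent}\le2\log(\Lambda M)$.

**Definition 3.3 (Regularized rule).** Set $\alpha=\lambda/(4K_1^2)$ and $\beta=\lambda/(4\log(\Lambda M))$, with $\beta=0$ if $M=\infty$. The rule returns the travelling Diracs of any minimizer over $\mathcal K$ of
$$
\Phi_C(u)=\mathcal J_C(u)+\alpha\|F_C(u)\|^2+\beta\,\mathrm{Ent}(u).
$$

Both penalties take values in $[0,\lambda/2]$. By Lemma 3.1, the rule is $\lambda$-optimal. We take $\lambda_0$ small enough that $\alpha\le\min\{\alpha_0,1\}$ and $\beta\le1$.

### 3.2. Consistency under state aggregation

For $f$ with components of norm at most $K_1$, put
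$$
\mathcal L_{C,f}(v)=\mathcal J_C(v)+2\alpha\langle f,F_C(v)\rangle+\beta\,\mathrm{Ent}(v),\qquad v\in\mathcal K.
$$
This function is convex by Lemma 3.2, and
$$
\Phi_C(v)=\mathcal L_{C,f}(v)-\alpha\|f\|^2+\alpha\|F_C(v)-f\|^2.\tag{3.4}
$$
In particular, $\Phi_C=\max_f(\mathcal L_{C,f}-\alpha\|f\|^2)$ is convex.

Call $u$ *stationary for $C$* if it minimizes $\mathcal L_{C,f}$ with $f=F_C(u)$. Every minimizer $u$ of $\Phi_C$ is stationary. Indeed, at $u+s(v-u)$ the last term of (3.4) is $O(s^2)$. Convexity then gives $s(\mathcal L_{C,f}(v)-\mathcal L_{C,f}(u))\ge-O(s^2)$, and we let $s\downarrow0$.

**Proposition 3.4 (Stability in the cost).** Let $u$ and $u'$ be stationary for $C$ and $C'$, with the same marginals and $\|C-C'\|_\infty\le\varepsilon$. Put $f=F_C(u)$, $f'=F_{C'}(u')$ and $D=|u-u'|$. Then
$$
\alpha\|f-f'\|^2+\tfrac\beta2D^2\le K\varepsilon D+K\alpha\varepsilon^2.\tag{3.5}
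$$

*Proof.* Pinsker's inequality gives
$$
\mathrm{Ent}((1-s)u+su')\le(1-s)\mathrm{Ent}(u)+s\,\mathrm{Ent}(u')-\tfrac14s(1-s)D^2 .
$$
Using this with both minimality properties, we obtain
$$
\tfrac\beta2D^2\le\big[\mathcal L_{C,f}(u')-\mathcal L_{C,f}(u)\big]+\big[\mathcal L_{C',f'}(u)-\mathcal L_{C',f'}(u')\big].
$$
The components of $f'$ are bounded. By (3.1), replacing $C'$ with $C$ in the second bracket therefore changes it by at most $K\varepsilon D$. After this replacement the two brackets sum to $2\alpha\langle f-f',F_C(u')-f\rangle$. Since $\|F_C(u')-f'\|\le K\varepsilon$, this is at most $-\alpha\|f-f'\|^2+K\alpha\varepsilon^2$. ∎

*Proof of the upper bounds in Theorem 2.3.* We may assume $\varepsilon\le\Theta^2$. Let $u$ and $\bar u$ be the fine and coarse outputs, and let $\bar f=F_{\bar C}(\bar u)$. We use the lifting from [1, Theorem 4.1]. With $A=P(i)$ and $B=P(j)$, set
$$
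C'_{ij}=\bar C_{AB},\qquad u'_{ij}=\frac{\rho_i\eta_j}{\bar\rho_A\bar\eta_B}\,\bar u_{AB}.
$$
By homogeneity, $f'=F_{C'}(u')$ equals $\bar f\circ P$. The flow and the flux of $(u',C')$ aggregate exactly to the coarse ones.

The lift $u'$ is stationary for $C'$. To see this, let $v\in\mathcal K$. Its block sums $\bar v$ belong to the coarse set $\bar{\mathcal K}$. Subadditivity of (3.2) and the log-sum inequality give
$$
\mathcal L_{C',f'}(v)\ge\mathcal L_{\bar C,\bar f}(\bar v)\ge\mathcal L_{\bar C,\bar f}(\bar u)=\mathcal L_{C',f'}(u').
$$

Hence (3.5) applies. Since $D\le4$, it gives $\|f-f'\|\le K\sqrt{\varepsilon/\alpha}\le K\sqrt r$. If $M<\infty$, Young's inequality in (3.5) also gives
$$
\alpha\|f-f'\|^2+\tfrac\beta4D^2\le K\varepsilon^2/\beta .
$$
Thus $\|f-f'\|\le Kr\sqrt{\log M}$ and $D\le Kr\log M$.

The flow error is at most $K\|f-f'\|$ by (3.3). The flux error is at most $K(D+\varepsilon)$ by (3.1). Both errors are also bounded by a constant. ∎

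## 4. Lower bounds for arbitrary rules

We start from an instance in which every assignment of sources to targets is optimal, and break the tie with a cost slightly larger than $\lambda$. A $\lambda$-optimal rule must then approximately solve the tie-breaking problem, and its flow reveals which sources it chose.

### 4.1. Test instances

A *test instance* has a set $X$ of sources, a set $Y$ of near targets, and one far target $*$. Its data are probability vectors $\nu$ on $X$ and $\nu'$ on $Y$, a function $d:X\times Y\to[0,1]$, and a fraction $p\in\{1/4,1\}$. The far target is omitted if $p=1$.

Let $\vartheta\le\Theta/2$ and $h_0\le1/2$ be small positive constants, and put $\kappa=\lambda/h_0^2$. We choose $\vartheta$ first, then $h_0$, and then $\lambda_0$, always with $\kappa\le\vartheta^2$. The costs from sources to targets are
$$
C_{xy}=\vartheta^2+\kappa\,d(x,y),\qquad C_{x*}=4\vartheta^2 .
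$$
The remaining costs are arbitrary. Put $\vartheta_y=\vartheta$ and $\xi_y=p\nu'(y)$ for $y\in Y$, and put $\vartheta_*=2\vartheta$ and $\xi_*=1-p$. Define
$$
\sigma=\Big(\sum_j\frac{\xi_j}{\cos^2\vartheta_j}\Big)^{-1/2},\qquad s_j=\frac\sigma{\cos\vartheta_j},\qquad\rho=\nu,\qquad\eta_j=s_j^2\xi_j .
$$
Then $\eta$ is a probability vector on the targets. Let $d_{\min}$ be the minimum of $\sum_{X\times Y}\gamma_{xy}d(x,y)$ over all couplings $\gamma$ of $\nu$ and $\xi$.

**Proposition 4.1 (Rigidity of near-optimal families).** One can fix $\vartheta=\vartheta(\Theta)$ so that the following holds, with $K$ independent of $h_0$. In a test instance with $d_{\min}\le3h_0^2$, every admissible family with $\mathcal A\le\mathrm{WFR}^2+\lambda$ satisfies
$$
\sum_{X\times Y}a_{xy}d(x,y)\le K(h_0^2+\sqrt\kappa),\qquad\sum_{y\in Y}\Big|\sum_{x\in X}a_{xy}-p\nu'(y)\Big|\le K\sqrt\kappa.\tag{4.1}
$$
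If $p=1/4$, there are constants $S_*$ and $\Delta>0$, depending only on $\vartheta$, such that
$$
\sum_{x\in X}\Big|\mu_{1/4}(x)-S_*\nu(x)-\Delta\sum_{y\in Y}a_{xy}\Big|\le K\sqrt\kappa.\tag{4.2}
$$
If $p=1$, then
$$
\sum_{X\times Y}\Big|W_{xy}-\frac{\sin\vartheta}\vartheta\,a_{xy}\Big|\le K\sqrt\kappa.\tag{4.3}
$$

*Proof.* See Appendix A.3. ∎

We will compare costs on the same states and with the same marginals, taking $P$ to be the identity. Suppose a rule has worst-case flow error $e$ at distortion $\varepsilon$. Subdividing the segment between two costs $C$ and $C'$ shows that its flows for them differ by at most
$$
\big\lceil\|C-C'\|_\infty/\varepsilon\big\rceil\,e.\tag{4.4}
$$
The same holds for fluxes. Convex combinations of squared Euclidean costs are squared Euclidean, so the subdivision stays in that class.

### 4.2. The measure flow

We construct instances indexed by $w\in\{-1,1\}^n$. Reversing one sign will change the costs by $O(\lambda/n)$, but will change the flow by at least order $1/\sqrt n$ on average. Write $w^i$ for $w$ with its $i$th sign reversed. Expectations are taken over uniform $w$. The following estimate is standard.

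**Lemma 4.2 (Correlation forces influence).** Let $g,\varphi:\{-1,1\}^n\to\mathbb R$. Suppose $\mathbb E\varphi=0$ and $|\varphi(w)-\varphi(w^i)|\le2/\sqrt n$ for all $w$ and $i$. Then
$$
\mathbb E[g\varphi]\le\frac1{2\sqrt n}\sum_{i=1}^n\mathbb E|g(w)-g(w^i)| .
$$

*Proof.* Revealing the signs in order gives $\varphi=\sum_iw_i\psi_i(w_1,\dots,w_{i-1})$ with $|\psi_i|\le1/\sqrt n$. Now use $\mathbb E[gw_i\psi_i]=\frac12\mathbb E[(g(w)-g(w^i))w_i\psi_i]$ and sum over $i$. ∎

*Proof of the lower bound in (2.1).*

**The instances.** Let $n\ge1$, $L=\lceil\sqrt n/h_0\rceil$ and $h=\sqrt n/L$, so that $h_0/2\le h\le h_0$. Let $X$ and $Y$ be disjoint copies of $\{-L+1,\dots,L-1\}^n$. Take $p=1/4$ and
$$
\nu(x)=\nu'(x)=\prod_{i=1}^n\frac1L\cos^2\frac{\pi x_i}{2L},\qquad d_w(x,y)=1-e^{-\|x-y-w\|_1/n}.
$$
We extend $\nu$ by zero to $\mathbb Z^n$.

The kernel $e^{-\|x-y\|_1/n}$ is a product of Ornstein–Uhlenbeck covariances. It is therefore the Gram matrix of unit vectors $\Psi(x)$, $x\in\{-L,\dots,L\}^n$. Let $\mathbf e$ be a unit vector orthogonal to all of them. Place the source $x$, the near target $y$ and the far target at
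$$
\sqrt{\kappa/2}\,\Psi(x),\qquad\sqrt{\kappa/2}\,\Psi(y+w)+\vartheta\mathbf e,\qquad\sqrt{4\vartheta^2-\kappa/2}\;\mathbf e .
$$
The squared distances $C^w$ are at most $4\vartheta^2$ and define a test instance with $d=d_w$. Only the costs between $X$ and $Y$ depend on $w$, and
$$
\|C^w-C^{w^i}\|_\infty\le2\kappa/n.\tag{4.5}
$$

**A cheap coupling.** The product-to-sum formula gives
$$
\frac1L\sum_{k=-L}^{L-1}\cos\frac{\pi k}{2L}\cos\frac{\pi(k+1)}{2L}=\cos\frac\pi{2L}.
$$
Consequently,
$$
\sum_{y\in\mathbb Z^n}\big(\sqrt{\nu(y)}-\sqrt{\nu(y+w)}\big)^2=2-2\cos^n\frac\pi{2L}\le\frac{\pi^2h^2}4\le3h_0^2 .
$$
Put mass $\min\{\nu(y)/4,\nu(y+w)\}$ on each pair $(y+w,y)$, where $d_w$ vanishes. Complete this arbitrarily to a coupling of $\nu$ and $\xi$. The additional mass on $X\times Y$ is $\sum_y(\nu(y)/4-\nu(y+w))_+$. Since $(s/4-t)_+\le(\sqrt s-\sqrt t)^2$ for $s,t\ge0$, we obtain $d_{\min}\le3h_0^2$. Hence Proposition 4.1 applies for every $w$.

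**The flow is correlated with $w$.** Let
$$
\varphi_w(x)=\sin\frac{\langle w,x\rangle}{L\sqrt n}.
$$
Under $\nu$, the argument of the sine is symmetric and has variance at most one. Replacing $x$ with $x+w$ increases it by $h$. Using $\cos s\ge1-s^2/2$, we find
$$
\sum_x\nu(x)\varphi_w(x)=0,\qquad\sum_y\nu(y)\varphi_w(y+w)\ge\frac{\sin h}2\ge\frac{h_0}6 .
$$
Moreover,
$$
|\varphi_w(x)-\varphi_w(y+w)|\le\min\{2,\|x-y-w\|_1/n\}\le4d_w(x,y).
$$

Fix a $\lambda$-optimal rule, and let $\mu^w$ be its flow for $C^w$. By (4.1), its initial masses satisfy
$$
\sum_{X\times Y}a_{xy}\varphi_w(x)\ge\sum_{X\times Y}a_{xy}\big(\varphi_w(y+w)-4d_w(x,y)\big)\ge\frac{h_0}{24}-K(h_0^2+\sqrt\kappa).
$$
Choose $h_0$ small, and then $\lambda_0$ small. These choices do not depend on $n$. By (4.2),
$$
\sum_{x\in X}\mu^w_{1/4}(x)\varphi_w(x)\ge\frac{\Delta h_0}{48}\qquad\text{for every }w.\tag{4.6}
$$

**Some sign has large influence.** For fixed $x\in X$, the function $w\mapsto\varphi_w(x)$ is odd. It changes by at most $2/\sqrt n$ when one sign is reversed. Apply Lemma 4.2 with $g(w)=\mu^w_{1/4}(x)$, sum over $x$, and use (4.6). This gives
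$$
\frac1n\sum_{i=1}^n\mathbb E\|\mu^w_{1/4}-\mu^{w^i}_{1/4}\|_1\ge\frac c{\sqrt n}.
$$
By (4.4) and (4.5), the worst-case flow error of the rule satisfies
$$
e\ge\frac c{\sqrt n\,\lceil2\kappa/(n\varepsilon)\rceil}.\tag{4.7}
$$

**The choice of $n$.** The instances have $2(2L-1)^n+1\le(Kn)^n$ states. Let $n_M$ be the largest $n$ for which they have at most $M$ states, with $n_\infty=\infty$. For $M\ge M_0$, we have $n_M\ge\max\{1,c\log M/\log\log M\}$.

If $r\ge1$, take $n=1$ in (4.7) to get $e\ge c$. If $r<1$, take $n=\lfloor\min\{n_M,1/r\}\rfloor$. The ceiling in (4.7) is then at most $K/(nr)$, so
$$
e\ge cr\sqrt n\ge c\min\{r\sqrt{n_M},\sqrt r\}.\qquad∎
$$

**Remark 4.3 (The entropy term alone is not enough).** Let $M<\infty$ and set $\alpha=0$ in Definition 3.3, keeping $\beta$. On instances with at most $M_0$ states, this rule is $2\beta\log(\Lambda M_0)$-optimal. The bound just proved shows that its flow error is at least $c\min\{1,r\log M\}$. The quadratic penalty is thus responsible for the improvement from $\log M$ to $\sqrt{\log M}$.

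### 4.3. The transition flux

We now prove a transport version of the soft-max lower bound in [10]. The states are the leaves of a binary tree, so the number of available targets doubles at each cost level.

*Proof of the lower bound in (2.2).* Let $X$ and $Y$ be disjoint copies of $\{0,1\}^n$, with uniform $\nu,\nu'$ and $p=1$. The *level* $\ell(x,y)$ is the largest index at which $x$ and $y$ differ, with $\ell(x,x)=0$. Take $d=\ell/n$, and let the cost within $X$ and within $Y$ be $\kappa\ell/n$. Call this cost $C$. Here $d_{\min}=0$.

Form two further costs by merging adjacent levels. One merges $\{0,1\},\{2,3\},\dots$, and the other merges $\{1,2\},\{3,4\},\dots$. Each merged pair takes the smaller level. Both costs are within $\kappa/n$ of $C$.

All three costs are squared Euclidean. Within one copy they are nonnegative combinations of the indicators $\mathbf 1\{\ell\ge k\}$, and each indicator is realized by the vertices of a regular simplex. The other copy is an orthogonal translate by distance $\vartheta$.

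Fix a $\lambda$-optimal rule with worst-case flux error $e$. Average its flux over all relabellings $g\in\mathrm{Sym}(X)\times\mathrm{Sym}(Y)$:
$$
\widehat W(C)_{xy}=\operatorname{avg}_gW(gC)_{gx,gy},\qquad(gC)_{gi,gj}=C_{ij}.
$$
For any cost, $\widehat W$ is invariant under the relabellings that preserve that cost. By (4.4), its values at $C$ and at either merged cost differ in $\ell^1(X\times Y)$ by at most $e'=\lceil\kappa/(n\varepsilon)\rceil e$.

Let $T_\ell$ be the sum of $\widehat W(C)$ over the pairs of level $\ell$. Apply (4.1) and (4.3) to every $gC$, and recall that $d=1$ at level $n$. This gives
$$
\sum_{\ell=0}^nT_\ell\ge\frac{\sin\vartheta}\vartheta-K\sqrt\kappa,\qquad|T_n|\le K(h_0^2+\sqrt\kappa).\tag{4.8}
$$

For $0\le\ell<n$, consider the cost that merges $\ell$ and $\ell+1$. Let $T'_\ell$ and $T'_{\ell+1}$ be its sums over these two original levels. Its symmetries act transitively on the pairs $(x,y)$ at these levels. For $\ell\ge1$, this follows by applying automorphisms of the merged tree to both copies, since the two levels have become one four-way branching. For $\ell=0$, one may in addition reverse the first coordinate in $X$ alone.

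Each source has one target at level zero and $2^{\ell-1}$ targets at level $\ell\ge1$. Hence $T'_1=T'_0$ when $\ell=0$, and $T'_{\ell+1}=2T'_\ell$ when $\ell\ge1$. Put $R_\ell=|T_\ell-T'_\ell|+|T_{\ell+1}-T'_{\ell+1}|$. Then
$$
\sum_\ell R_\ell\le2e',\qquad|T_0|\le|T_1|+R_0,\qquad|T_\ell|\le\tfrac12|T_{\ell+1}|+R_\ell\quad(1\le\ell<n).
$$
Summing gives $\sum_{\ell\ge1}|T_\ell|\le2|T_n|+2\sum_{\ell\ge1}R_\ell$, and therefore
$$
\sum_{\ell=0}^n|T_\ell|\le4|T_n|+8e'.
$$
For small $h_0$ and $\lambda_0$, comparison with (4.8) yields $e'\ge c$. Thus $e\ge c\min\{1,nr\}$. Take $n=\lfloor\log_2M\rfloor-1$, or let $n\to\infty$ if $M=\infty$. ∎

This completes the proof of Theorem 2.3.

**Remark 4.4 (Proper aggregations).** The use of $P=\mathrm{id}$ is only a convenience. Given two costs within $\varepsilon$, split every state of the first instance into two identical halves. The result aggregates two-to-one onto both instances, with distortion at most $\varepsilon$. By the triangle inequality, one of these aggregations has at least half the original error. The number of states only doubles.

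## 5. Conclusion

The outputs of discrete WFR reconstruction have three different degrees of robustness to annotation. The optimal total mass is Lipschitz in the distortion, uniformly in the number of states [1]. Under the assumptions of Theorem 2.3, the best uniform modulus for the measure flow of a near-optimal method is a square root. The transition flux has no uniform modulus, and its best Lipschitz constant is logarithmic in the number of states.

We have not closed the factor $\sqrt{\log\log M}$ in (2.1). It arises because each coordinate of our grid takes about $\sqrt n$ values. Our examples are also high-dimensional, so better rates may be possible in a fixed Euclidean dimension, or when the coarse states must be centroids of the fine ones.

## Appendix A. Proofs

### A.1. Proof of Lemma 3.1

We use the optimality conditions from [1, Section 2.4 and Appendix B.6]. On $\operatorname{supp}\rho\times\operatorname{supp}\eta$ there is a matrix $\gamma\ge0$ with row sums $\sigma_i\rho_i>0$ and column sums $\tau_j\eta_j>0$ such that:

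- $\sigma_i\tau_j\ge\cos^2\theta_{ij}$, with equality where $\gamma_{ij}>0$;
- $(a_{ij},b_{ij})=(\gamma_{ij}/\sigma_i,\gamma_{ij}/\tau_j)$ is an optimal semi-coupling.

Given $i$, choose $j$ with $\gamma_{ij}>0$. For every $i'$ we have $\sigma_i\le1/\tau_j\le\sigma_{i'}/\cos^2\Theta$. Since $\sum_i\rho_i\sigma_i=|\gamma|$, every $\sigma_i$ lies between $|\gamma|\cos^2\Theta$ and $|\gamma|/\cos^2\Theta$. The same holds for every $\tau_j$. Hence $b_{ij}/a_{ij}=\sigma_i/\tau_j\in[\Lambda^{-1},\Lambda]$ whenever $\gamma_{ij}>0$. ∎

### A.2. Proof of Lemma 3.2

For $a>0$, put $s=\sqrt{b/a}$ and $\theta=\sqrt C$. The travelling Dirac is
$$
\frac ma=(1-t)^2+t^2s^2+2t(1-t)s\cos\theta,\qquad k=\frac1\theta\arctan\frac{ts\sin\theta}{1-t+ts\cos\theta}.
$$
The last denominator is at least $\Lambda^{-1/2}\cos\Theta$. Both expressions are real analytic and even in $\theta$. They are therefore smooth in $(t,s,C)$ on the compact parameter range, including at $C=0$.

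It follows that each $G$ has the form $a\,\widehat G(b/a,C)$, with $\widehat G$ smooth on $[\Lambda^{-1},\Lambda]\times[0,\Theta^2]$. With $q=b/a$, we have $\partial_aG=\widehat G-q\,\partial_q\widehat G$ and $\partial_bG=\partial_q\widehat G$. These derivatives are bounded, and so are their derivatives in $C$. Integration along segments in $V$ gives (3.1), which extends to $v=0$ by continuity.

The function (3.2) has the form $a\,\psi(b/a)$, where
$$
\psi''(q)\ge\tfrac12\Lambda^{-3/2}\cos\Theta-K\alpha .
$$
For small $\alpha$, the function $\psi$ is convex, and so is its perspective $a\,\psi(b/a)$. ∎

### A.3. Proof of Proposition 4.1

**An identity for the action.** Call $(i,j)$ *regular* if $i$ is a source and $j$ is a target. All other pairs have $a_{ij}b_{ij}=0$. Let $z^{\rm aff}_{ij}$ be the affine function with the same endpoints as $z_{ij}$, and put $\epsilon_{ij}=\int_0^1|\dot z_{ij}-\dot z^{\rm aff}_{ij}|^2dt$. Then $\mathcal A=\mathcal J_C(a,b)+\sum\epsilon_{ij}$.

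Set $s_j=1$ for $j\in X$. We have $\sum a_{ij}=\sum b_{ij}/s_j^2=1$, and $\sigma/s_j=\cos\vartheta_j$ for every target $j$. Hence
$$
\begin{aligned}
\mathcal A-(2-2\sigma)={}&\sum_{i,j}\epsilon_{ij}+\sigma\sum_{\rm regular}\Big(\sqrt{a_{ij}}-\frac{\sqrt{b_{ij}}}{s_j}\Big)^2+\sigma\sum_{\rm other}\Big(a_{ij}+\frac{b_{ij}}{s_j^2}\Big)\\
&+2\sum_{X\times Y}(\cos\vartheta-\cos\theta_{xy})\sqrt{a_{xy}b_{xy}} .
\end{aligned}\tag{A.1}
$$
The derivative of $C\mapsto\cos\sqrt C$ lies in $[-1/2,-1/\pi]$. Thus $\kappa d/\pi\le\cos\vartheta-\cos\theta_{xy}\le\kappa d/2$, and all four sums are nonnegative.

Let $\gamma$ attain $d_{\min}$. For the travelling Diracs with endpoint masses $(\gamma_{ij},s_j^2\gamma_{ij})$, the right side of (A.1) is at most $K\kappa h_0^2$. Since $\lambda=\kappa h_0^2$, each of the four sums is at most $K\kappa h_0^2$ for the given family.

The last sum gives $\sum_{X\times Y}d\sqrt{ab}\le Kh_0^2$. The second sum and Cauchy–Schwarz give $\sum_{X\times Y}|\sqrt{ab}-s_ya|\le K\sqrt\kappa$. Together they prove the first part of (4.1).

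**Comparison with reference paths.** For a target $j$, let $Z_j(t)=1-t+ts_je^{\mathrm i\vartheta_j}$. Put $z^\circ_{ij}=\sqrt{a_{ij}}\,Z_j$ on regular pairs and $z^\circ_{ij}=0$ on the others.

On every pair, $\|z_{ij}-z^{\rm aff}_{ij}\|_{H^1}^2\le2\epsilon_{ij}$. On regular pairs, $0\le\theta_{ij}-\vartheta_j\le K\kappa$, so
$$
\|z^{\rm aff}_{ij}-z^\circ_{ij}\|_{H^1}\le K\big|\sqrt{b_{ij}}-s_j\sqrt{a_{ij}}\big|+K\kappa\sqrt{a_{ij}} .
$$
On the other pairs, $\|z_{ij}^{\rm aff}\|_{H^1}^2\le K(a_{ij}+b_{ij})$. Therefore
$$
\sum_{i,j}\|z_{ij}-z^\circ_{ij}\|_{H^1}^2\le K\kappa,\qquad\sum_{i,j}\|z^\circ_{ij}\|_{H^1}^2\le K.\tag{A.2}
$$
In particular, the pairs that are not regular carry total mass at most $K\kappa$ at every time.

Suppose functionals $Q_{ij}$ satisfy $|Q_{ij}(z)-Q_{ij}(z')|\le K(\|z\|_{H^1}+\|z'\|_{H^1})\|z-z'\|_{H^1}$. Then (A.2) and Cauchy–Schwarz give
$$
\sum|Q_{ij}(z_{ij})-Q_{ij}(z^\circ_{ij})|\le K\sqrt\kappa.\tag{A.3}
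$$

Taking $Q(z)=|z(1)|^2$ and using $\sum_ib_{iy}=s_y^2p\nu'(y)$ proves the second part of (4.1).

On $X\times Y$, the flux is $Q_{xy}(z)=\theta_{xy}^{-1}\int_0^1\operatorname{Im}(\bar z\dot z)\,dt$, with $\theta_{xy}\ge\vartheta$. If $p=1$, then $s_y=1$ and $Q_{xy}(z^\circ_{xy})=a_{xy}(\sin\vartheta/\vartheta+O(\kappa))$. This proves (4.3).

**The flow at time $1/4$.** Let $p=1/4$. On a regular pair, the mass at the source at time $1/4$ is
$$
Q_{ij}(z)=|z(\tfrac14)|^2\Big(1-\frac{\arg z(\frac14)}{\theta_{ij}}\Big).
$$
Both $z_{ij}$ and $z^\circ_{ij}$ take values in the convex sector $0\le\arg\zeta\le\theta_{ij}$. On this sector the gradient of $|\zeta|^2(1-\arg\zeta/\theta_{ij})$ has norm at most $K|\zeta|$. Hence (A.3) applies.

We have $Q_{ij}(z^\circ_{ij})=a_{ij}(S_j+O(\kappa))$, where
$$
S_j=|Z_j(\tfrac14)|^2\Big(1-\frac{\arg Z_j(\frac14)}{\vartheta_j}\Big).
$$
All near targets share one value $S_Y$. Since $\sum_ja_{xj}=\nu(x)$ and the other pairs carry total mass $O(\kappa)$, we obtain (4.2) with $\Delta=S_Y-S_*$.

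It remains to choose $\vartheta$ so that $\Delta>0$. With $\chi=\sigma/(3+\sigma)$, we have $Z_j(\frac14)=\frac{3+\sigma}4(1+\mathrm i\chi\tan\vartheta_j)$. Taylor expansion gives, uniformly for $\chi\in[0,1]$,
$$
(1+\chi^2\tan^2\theta)\Big(1-\frac{\arctan(\chi\tan\theta)}\theta\Big)=1-\chi+\frac{\chi(1-\chi)(2\chi-1)}3\,\theta^2+O(\theta^4).
$$
The same $\chi$ is used for near and far targets. Also $\sigma=1+O(\vartheta^2)$ and $\chi=\frac14+O(\vartheta^2)$. Evaluating at $\theta=\vartheta$ and $\theta=2\vartheta$ yields
$$
\Delta=\frac3{32}\vartheta^2+O(\vartheta^4).
$$
This is positive for all sufficiently small $\vartheta$. We fix one such value with $\vartheta\le\Theta/2$. ∎
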